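# Confidence Sets for Efficient Points: Data-Driven Radii and the Optimal Rate for Almost Every Trade-Off Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a problem with $k\ge2$ objectives whose compact image set is estimated, with prescribed probability, up to a known Hausdorff error $\beta$. The available finite-sample confidence sets for the efficient points have radii that depend on two growth functions of the true problem. We replace these functions by a radius that is computed from the data and is essentially optimal up to a factor 2.

For the usual ordering no such radius can tend to zero for all problems. We show that the situation changes if trade-offs are bounded, that is, if the ordering cone is widened by a parameter $t$. For every problem and all $t$ outside a set of measure $\alpha$, the efficient and the weakly efficient points are recovered in the Hausdorff metric with error $O((\beta/\alpha)^{1/k})$. The constant depends only on the range of the objectives. The exponent cannot be improved under the given information, even for linear problems. An integral test identifies exactly which growth functions are valid for every problem and almost every fixed $t$.

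**Keywords:** multiobjective programming, confidence sets, stability, bounded trade-offs, convergence rates, Markowitz model

## 1 Introduction

A decision maker who optimizes several estimated objectives obtains an approximate efficient frontier and needs to know how far it is from the true one. Universal confidence sets, introduced by Pflug [9] and developed in [14], answer such questions for each sample size and without distributional limit theorems.

Vogel [15] carried this approach over to multiobjective problems. Let $F_0$ and $F_n$ be the true and the estimated image set, $E_0,E_n$ their efficient points, and $W_0,W_n$ their weakly efficient points. Suppose that $F_n$ is within Hausdorff distance $\beta$ of $F_0$ with high probability. Theorem 2 of [15] states that $W_n$ then lies within $\delta_1^{-1}(\beta)$ of $W_0$, and $E_0$ within $\delta_2^{-1}(\beta)$ of $E_n$. Here $\delta_1,\delta_2$ are growth functions of the true problem, specified by conditions (C1) and (C2) of that paper. They have to be known, and the resulting rates can be arbitrarily slow. Moreover, the two inclusions concern different sets and do not give a Hausdorff bound. The relaxation method of [15] avoids the growth functions, but gives no bound on the size of the confidence set.

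Other quantitative results also need assumptions on the true problem. Bednarczuk [1] derives Hölder estimates from growth conditions. Hunter and Pasupathy [7] study asymptotic confidence regions for strictly convex objectives. Súkeník and Lampert [12] show that empirically efficient points can be far from all efficient points, and exclude this by a geometric assumption on the frontier. Results on generic well-posedness [10] and on the limits of approximate proper solutions [5] are qualitative.

In this paper we keep the convergence assumption of [15, Theorem 2], assume compact image sets, and drop (C1) and (C2). We work with a family of cones $C_t$, $0\le t\le\frac12$, where $C_0=\mathbb R^k_+$ and $t>0$ bounds the admissible trade-offs. The results are as follows.

- For every $t$, including $t=0$, a Hausdorff confidence radius can be computed from $F_n$. It is essentially optimal up to a factor 2 (Theorem 1).
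- For all $t$ outside a set of measure $\alpha$, the error is $O((\beta/\alpha)^{1/k})$. A good $t$ can be drawn at random, or selected from the data, in an arbitrarily short interval $[0,\tau]$ (Theorem 2).
- A nondecreasing growth function $\delta$ is valid for every problem and almost every $t$ if $\int_0^1\delta(\varepsilon)\varepsilon^{-k-1}d\varepsilon<\infty$. If the integral diverges, there is a single problem for which $\delta$ fails at *every* $t$ (Theorem 3).
- No method that uses only the bound $\beta$ has a better exponent than $1/k$, even for linear problems (Theorem 4).

The value $t=0$ may be exceptional for a given problem, and the example in Section 2 shows that this is unavoidable. For the usual ordering we obtain the universal rate, up to a logarithm, for almost every linear recombination of the objectives (Corollary 6.2). All results concern the image space.

Several tools are classical. The cones $C_t$ belong to the theory of proper efficiency and augmented Chebyshev scalarization [16, 6, 11]. Lemma 5.1 is the localization estimate familiar from Ekeland's principle [4]. The idea that each candidate is critical only near one threshold of a parameter comes from isolation arguments in discrete optimization [8, 2]. The form of Theorem 3 is modelled on the theorems of Khintchine and Jarník. To our knowledge, the rate $\beta^{1/k}$, its optimality and the integral test are new.

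Section 2 introduces the model and Section 3 the portfolio example. Section 4 derives the data-driven radius and Section 5 the universal rate. Section 6 contains the integral test, and Section 7 treats linear problems.

## 2 Mathematical Model

We consider a problem and its random approximations,

$$(P_0)\quad\min_{x\in\Gamma_0}f_0(x),\qquad\qquad(P_n(\omega))\quad\min_{x\in\Gamma_n(\omega)}f_n(x,\omega),$$

with values in $\mathbb R^k$, $k\ge2$. The image sets $F_0=f_0(\Gamma_0)$ and $F_n(\omega)=f_n(\Gamma_n(\omega),\omega)$ are assumed to be nonempty and compact. Distances, including the Hausdorff distance $d_H$, refer to the maximum norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. Probabilities are outer probabilities where necessary.

The only stochastic assumption is the following one, which is implied by the condition of the same name in [15].

**(CF)** There are numbers $\beta_{n,\kappa}>0$ with $\beta_{n,\kappa}\downarrow0$ for $n\to\infty$, and a function $\mathcal H$ with $\mathcal H(\kappa)\to0$ for $\kappa\to\infty$, such that
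$$\forall\kappa>0:\quad\sup_nP\{d_H(F_n,F_0)>\beta_{n,\kappa}\}\le\mathcal H(\kappa).$$

For $u\in\mathbb R^k$ let $\bar u$ be the mean of its coordinates, and put $\nu(u)=\bar u-\min_ju_j$ and $\mathbf 1=(1,\dots,1)^T$. The function $\nu$ is sublinear and is unchanged by adding multiples of $\mathbf 1$. It satisfies $\max_ju_j-\min_ju_j\le k\nu(u)$. We define

$$\varphi_t(u)=(1-t)\min_ju_j+t\bar u=\min_ju_j+t\nu(u)=\bar u-(1-t)\nu(u).\tag{1}$$

For $t\in[0,\frac12]$ the function $\varphi_t$ is concave, positively homogeneous and 1-Lipschitz, and $\varphi_t(u+s\mathbf 1)=\varphi_t(u)+s$. The sets $C_t=\{u:\varphi_t(u)\ge0\}$ are pointed convex cones which increase with $t$.

For a nonempty compact set $F$, the efficient and the weakly efficient points with respect to $C_t$ are

$$E^t(F)=\{y\in F:\varphi_t(y-z)<0\ \ \forall z\in F\setminus\{y\}\},$$
$$W^t(F)=\{y\in F:\varphi_t(y-z)\le0\ \ \forall z\in F\}.$$

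For $t=0$ these are the usual sets, and $E^t(F)\subset E^0(F)$. We denote by $\Delta_n^t$ the largest Hausdorff distance between one of the sets $E^t(F_n),W^t(F_n)$ and one of the sets $E^t(F_0),W^t(F_0)$. A bound for $\Delta^t_n$ therefore gives inner and outer approximations of both sets at once.

**Example.** The sets $\{(0,0),(1,0)\}$ and $\{(0,0),(1,-\beta)\}$ have distance $\beta$, but for $t=0$ their efficient sets have distance at least 1. Hence no radius tending to zero is valid for all problems at $t=0$. For $t>2\beta/(1+\beta)$, however, both efficient sets equal $\{(0,0)\}$.

For $\eta\ge0$ and $v\in F$ we introduce the *relaxed set*, the *section* at $v$, and the *modulus*:

$$R^t_\eta(F)=\{y\in F:\varphi_t(y-z)\le\eta\ \ \forall z\in F\},$$
$$D^t_\eta(F,v)=\{z\in F:\varphi_t(v-z)\ge-\eta\},$$
$$M^t(F,\eta)=\sup_{y\in R^t_\eta(F)}\ \inf_{v\in F}\ \sup_{z\in D^t_\eta(F,v)}\|z-y\|.$$

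The modulus is nondecreasing in $\eta$.

**Lemma 2.1.** Every section contains a point of $E^t(F)$. Consequently $d(y,E^t(F))\le M^t(F,\eta)$ for all $y\in R^t_\eta(F)$.

**Proof.** A section is nonempty and compact. Together with a point $z$ it contains $F\cap(z-C_t)$. By (1), $\bar u>0$ on $C_t\setminus\{0\}$. Hence a minimizer of $\bar z$ over the section is efficient. □

The bound on the trade-offs costs little. Suppose that $F$ lies in a cube of side $L$. By Lemma 2.1, to each $y\in F$ there is $z\in E^t(F)$ with $\varphi_t(y-z)\ge0$, and (1) gives $z\le y+2tL\mathbf 1$.

## 3 The Markowitz Model

Let $\rho\in[-1,1]^p$ be a vector of random returns. Let $\Gamma_0=\Gamma_n$ be a nonempty compact subset of $\{x\ge0:\sum_ix_i\le1\}$. Convexity is not required, so cardinality constraints and minimum investments are allowed. The objectives are
$$f_0(x)=(-\mathrm E\,x^T\rho,\ \operatorname{var}x^T\rho),$$
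and $f_n$ is formed with the empirical distribution of $n$ independent observations. The set $F_0$ lies in a cube of side 2.

By Hoeffding's inequality, all $p+p^2$ empirical first and second moments are within $\kappa/\sqrt n$ of their expectations, except with probability $2(p+p^2)e^{-\kappa^2/2}$. Outside this event the error on $\Gamma_0$ is at most $\kappa/\sqrt n$ in the first objective and $3\kappa/\sqrt n$ in the second. Thus (CF) holds with

$$\beta_{n,\kappa}=3\kappa/\sqrt n,\qquad\mathcal H(\kappa)=2(p+p^2)e^{-\kappa^2/2}.$$

## 4 A Data-Driven Radius

We first compare two sets that are close to each other.

**Lemma 4.1.** Let $F,F'$ be compact with $d_H(F,F')\le\beta$, and let $t\in[0,\frac12]$.

(i) $M^t(F',\eta)\le M^t(F,\eta+2\beta)+2\beta$ for all $\eta\ge0$.

(ii) Each of $E^t(F'),W^t(F')$ is within Hausdorff distance $M^t(F,2\beta)+\beta$ of each of $E^t(F),W^t(F)$.

**Proof.** Every point of one set has a *partner* in the other set at distance at most $\beta$. Replacing two points by partners changes $\varphi_t$ of their difference by at most $2\beta$. This has two consequences.

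(a) A partner of $y'\in R^t_\eta(F')$ belongs to $R^t_{\eta+2\beta}(F)$.

(b) If $v'\in F'$ is a partner of $v\in F$, then the partners of points of $D^t_\eta(F',v')$ belong to $D^t_{\eta+2\beta}(F,v)$.

(i) Let $\varepsilon>M^t(F,\eta+2\beta)$, and let $y$ be a partner of $y'\in R^t_\eta(F')$. By (a), some section $D^t_{\eta+2\beta}(F,v)$ lies within $\varepsilon$ of $y$. By (b), $D^t_\eta(F',v')$ lies within $\varepsilon+2\beta$ of $y'$.

(ii) Let $\varepsilon>M^t(F,2\beta)$. By (a) and Lemma 2.1, every point of $W^t(F')$ is within $\varepsilon+\beta$ of $E^t(F)$. Conversely, for $y\in W^t(F)$ choose $v$ such that $D^t_{2\beta}(F,v)$ lies within $\varepsilon$ of $y$. The section $D^t_0(F',v')$ contains a point of $E^t(F')$. By (b), this point is within $\varepsilon+\beta$ of $y$. Since $E^t\subset W^t$, the assertion follows. □

**Theorem 1.** (i) Suppose that (CF) holds. Let $\beta=\beta_{n,\kappa}$ and
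$$r_n^t:=M^t(F_n,2\beta)+\beta.$$
Then, with probability at least $1-\mathcal H(\kappa)$, simultaneously for all $t\in[0,\frac12]$,
$$\Delta_n^t\le r_n^t\le M^t(F_0,4\beta)+3\beta.$$

(ii) Let $F$ be compact, $t\in[0,\frac12]$, $0\le\eta<2\beta$ and $0<\varepsilon<M^t(F,\eta)$. Then there are compact sets $F',F''$ within distance $\beta$ of $F$ such that some point of $E^t(F')$ has distance at least $\varepsilon$ from $W^t(F'')$.

**Proof.** (i) Apply Lemma 4.1 on the event $d_H(F_n,F_0)\le\beta$.

(ii) There is $y\in R^t_\eta(F)$ such that every section $D^t_\eta(F,v)$ meets $F_\varepsilon:=\{z\in F:\|z-y\|\ge\varepsilon\}$. Put
$$F'=(F+\beta\mathbf 1)\cup\{y-\beta\mathbf 1\},\qquad F''=(F+\beta\mathbf 1)\cup(F_\varepsilon-\beta\mathbf 1).$$
For all $z\in F$ we have $\varphi_t((y-\beta\mathbf 1)-(z+\beta\mathbf 1))\le\eta-2\beta<0$. Hence $y-\beta\mathbf 1\in E^t(F')$.

For each $v\in F$ there is $z\in F_\varepsilon$ with $\varphi_t((v+\beta\mathbf 1)-(z-\beta\mathbf 1))\ge2\beta-\eta>0$. Hence $W^t(F'')\subset F_\varepsilon-\beta\mathbf 1$, and this set has distance at least $\varepsilon$ from $y-\beta\mathbf 1$. □

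Apply (ii) to $F=F_n$. Any Hausdorff ball that contains the efficient sets of all problems compatible with the data has radius at least $\frac12\sup_{\eta<2\beta}M^t(F_n,\eta)$. Thus $r_n^t$ is optimal up to the factor 2, the summand $\beta$, and a possible jump of the modulus at $2\beta$.

Similarly, for a fixed true set,

$$\tfrac12M^t(F_0,\beta)\le\sup_{d_H(F,F_0)\le\beta}d_H(E^t(F),E^t(F_0))\le M^t(F_0,2\beta)+\beta.\tag{2}$$

At $t=0$ the estimates of [15] combine to a Hausdorff bound when $W_0$ is the closure of $E_0$. In that case (C1) and (C2) give $M^0(F_0,\eta)\le2\varepsilon$ whenever $\sqrt k\,\eta<\min\{\delta_1(\varepsilon),\delta_2(\varepsilon)\}$. Up to constants, $r_n^0$ then attains the combined rate of [15] without knowledge of $\delta_1$ and $\delta_2$.

## 5 A Universal Convergence Rate

A point that is almost efficient for one cone has small sections for every narrower cone.

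**Lemma 5.1.** Let $0\le t'<t\le\frac12$, $y\in R^t_\eta(F)$ and $z\in D^{t'}_\eta(F,y)$. Then $\|y-z\|\le3k\eta/(t-t')$.

**Proof.** For $u=y-z$ we have $\varphi_t(u)\le\eta$ and $\varphi_{t'}(u)\ge-\eta$. By (1), $\nu(u)\le2\eta/(t-t')$ and $-\eta-\nu(u)\le\min_ju_j\le\eta$. Hence $\|u\|\le\eta+k\nu(u)\le3k\eta/(t-t')$. □

**Lemma 5.2.** Let $F$ be a compact subset of a cube of side $L$, let $\eta>0$ and $0<\varepsilon\le L$. Then the set
$$\{t\in[0,\tfrac12]:M^t(F,\eta)>\varepsilon\}$$
can be covered by at most $2k(4L/\varepsilon)^{k-1}$ intervals of length $6k\eta/\varepsilon$. Their total length is at most $(\eta/L)(16L/\varepsilon)^k$.

**Proof.** Put $r=\varepsilon/2$. If $\eta>r$, one interval suffices, so assume $\eta\le r$. Cover the cube by a grid of half-open cubes of side $r$, with at most $4L/\varepsilon$ of them along an edge.

For a grid cube $Q$, let $T_Q$ be the set of all $t$ with the following two properties: $Q$ meets $R^t_\eta(F)$, and no section $D^t_\eta(F,v)$ lies within distance $r$ of $Q$. If $M^t(F,\eta)>\varepsilon$, then $t$ belongs to some $T_Q$.

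Firstly, we bound the diameter of $T_Q$. Let $t\in T_Q$ and $y\in Q\cap R^t_\eta(F)$. If $0\le t'\le t-3k\eta/r$, then $D^{t'}_\eta(F,y)$ lies within $r$ of $y$ by Lemma 5.1. Hence $t'\notin T_Q$, and the diameter is at most $3k\eta/r=6k\eta/\varepsilon$.

Secondly, we count the nonempty sets $T_Q$. The corresponding cubes meet $R^0_\eta(F)$, because $\varphi_t\ge\varphi_0$. If $z\in Q\cap F$ and $y\in Q+jr\mathbf 1$ with $j\ge2$, then $\varphi_0(y-z)>r\ge\eta$, so $y\notin R^0_\eta(F)$. Thus each diagonal of the grid in direction $\mathbf 1$ contains at most two such cubes. There are at most $k(4L/\varepsilon)^{k-1}$ diagonals.

The last assertion follows from $3k^2\le4^k$. □

We write
$$\varepsilon(\eta,\alpha):=16L\Big(\frac{\eta}{\alpha L}\Big)^{1/k}.$$

**Theorem 2.** Suppose that (CF) holds and that $F_0$ lies in a cube of side $L$. Let $0<\tau\le\frac12$ and $\beta=\beta_{n,\kappa}$.

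(i) For each $\alpha>0$ there is a set $T$ of Lebesgue measure at most $\alpha$, depending only on $F_0$, $\beta$ and $\alpha$, such that
$$P\{\exists\,t\in[0,\tfrac12]\setminus T:\ \Delta_n^t>\varepsilon(2\beta,\alpha)+\beta\}\le\mathcal H(\kappa).$$

(ii) If $t$ is drawn uniformly from $[0,\tau]$, then for all $\kappa>0$
$$\sup_nP\{\Delta_n^t>\varepsilon(2\beta_{n,\kappa},\tau/\kappa)+\beta_{n,\kappa}\}\le\mathcal H(\kappa)+1/\kappa.$$

(iii) With probability at least $1-\mathcal H(\kappa)$, there are values $t\in[0,\tau]$ with
$$r_n^t\le\varepsilon(4\beta,\tau/2)+3\beta,$$
and each of them satisfies $\Delta^t_n\le r^t_n$.

**Proof.** We always have $M^t(F_0,\eta)\le L$. Therefore Lemma 5.2 shows that $M^t(F_0,\eta)\le\varepsilon(\eta,\alpha)$ for all $t$ outside a set of measure at most $\alpha$.

For (i), take $\eta=2\beta$ and use Lemma 4.1(ii). For (ii), take $\alpha=\tau/\kappa$ in (i), so that $P\{t\in T\}\le1/\kappa$. For (iii), take $\eta=4\beta$ and $\alpha=\tau/2$, and use Theorem 1(i). □

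In the terminology of [15], part (ii) says that $E^t(F_n)$ is both an inner and an outer approximation of $E^t(F_0)$, with explicit convergence rate and tail behavior function. In part (iii) a suitable $t$ can be recognized from the data, and selecting it does not lower the confidence level.

For the Markowitz model, (iii) gives the radius $64\sqrt{\beta/\tau}+3\beta$. For fixed $\tau$ and confidence level this is of order $(\log(2p)/n)^{1/4}$, provided $n\ge\log(2p)$. The expected returns need not be distinct and the covariance matrix may be singular. Both cases are excluded in [15, Lemma 5.2].

## 6 The Exact Rate for a Fixed Cone

The exceptional set in Theorem 2 depends on $n$. We now keep $t$ fixed. For a nondecreasing function $\delta:(0,1]\to(0,\infty)$, consider the condition

**(C$\delta$)** $\quad M^t(F,\delta(\varepsilon))\le\varepsilon$ for all sufficiently small $\varepsilon>0$.

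It takes the place of (C1) and (C2), and by (2) it describes the actual error up to constants.

The lower bounds rest on finite sets whose points become efficient one after another, at prescribed values of $t$. Let $\Pi=\{x:\bar x=0\}$ and $\pi(u)=u-\bar u\mathbf 1$. We write a point as $z=x_z+h_z\mathbf 1$, with *position* $x_z\in\Pi$ and *height* $h_z$. Then

$$\varphi_t(y-z)=h_y-h_z-(1-t)\nu(x_y-x_z).\tag{3}$$

In the construction, this formula is also used for negative $t$.

Fix integers $0\le q\le m_0$ and put $\varrho=2^{-q}$. Define
$$\Lambda_m=\pi(2^{-m}\mathbb Z^k),\qquad\Omega_m=\{x\in\Pi:\|x\|\le\varrho+2^{1-m}\},$$
$$X_{m_0}=\Lambda_{m_0}\cap\Omega_{m_0},\qquad X_m=(\Lambda_m\setminus\Lambda_{m-1})\cap\Omega_m\quad(m>m_0).$$
Consider the points $\pi(2^{-m}a)$ with $a\in\mathbb Z^k$, $a_k=0$, $a_1$ odd and $0\le a_j\le\varrho2^m$. They show that

$$\#X_m\ge\tfrac12(\varrho2^m)^{k-1}\qquad(m>m_0).\tag{4}$$

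List the points of $X_{m_0+1},X_{m_0+2},\dots$ level by level as $x_1,x_2,\dots$, and let $m(i)$ be the level of $x_i$.

**Lemma 6.1.** Let $\frac12=t_0>t_1>\dots>t_N\ge-\frac12$. There is a finite set $G\subset[-8\varrho,8\varrho]^k$, containing points $y_1,\dots,y_N$, with the following property. If $t\in(t_i,t_{i-1}]$, $t\ge0$ and $m=m(i)$, then
$$y_i\in R^t_\eta(G)\ \text{ for }\ \eta=2^{1-m}(t-t_i),\qquad d(y_i,W^t(G))\ge2^{-m-1}.$$

**Proof.** Let $G_0=X_{m_0}$, with all heights equal to zero. Recursively put
$$h_i=\min_{z\in G_{i-1}}\big(h_z+(1-t_i)\nu(x_i-x_z)\big),\qquad y_i=x_i+h_i\mathbf 1,\qquad G_i=G_{i-1}\cup\{y_i\},$$
and let $G=G_N$. Since $0\in G_0$ and $\nu(x_i)\le\|x_i\|\le3\varrho$, we have $0\le h_i\le\frac92\varrho$. This gives the bound on $G$.

*Step 1: the distance.* Let $t>t_i$ and $j\ge i$. A minimizer $z$ in the definition of $h_j$ satisfies $\varphi_t(y_j-z)=(t-t_j)\nu(x_j-x_z)>0$. Hence $W^t(G)\subset G_{i-1}$.

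The positions of the points $z\in G_{i-1}$ belong to $\Lambda_m$ and differ from $x_i$. So two coordinates of $y_i-z$ differ by at least $2^{-m}$, and $\|y_i-z\|\ge2^{-m-1}$.

*Step 2: envelopes.* For $0\le j\le N$ let
$$u_j(x)=\min_{z\in G_j}\big(h_z+(1-t_j)\nu(x-x_z)\big).$$
Then

$$u_j(x)\le u_j(x')+(1-t_j)\nu(x-x'),\qquad h_z\ge u_j(x_z)\quad\forall z\in G.\tag{5}$$

The first inequality follows from the subadditivity of $\nu$. The second is clear for $z\in G_j$. For later points it follows by induction from the first, since they are added with slopes larger than $1-t_j$.

For $j\ge1$ we have $u_j(x_j)=h_j$, so (3) and (5) give $\varphi_{t_j}(y_j-z)\le0$ for all $z\in G$. For $y\in G_0$ we have $\varphi_{t_0}(y-z)\le0$, because heights are nonnegative. As $\varphi_t$ increases with $t$, we obtain

$$\varphi_{t_j}(y-z)\le0\qquad\forall y\in G_j,\ \forall z\in G.\tag{6}$$

*Step 3: a nearby minimizer.* Put $w=2^{1-m}$. Let $j$ be the last index of a level below $m$, with $j=0$ if $m=m_0+1$. We claim that the minimum defining $u_j(x_i)$ is attained at a point $z'$ with $\nu(x_i-x_{z'})\le w$.

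Let $z$ be any minimizer. Write $x_i-x_z=\pi(a)$ with $a\ge0$ and $\min_la_l=0$. Split $a=a'+a''$ with $a'\in w\mathbb Z^k_+$ and $0\le a''_l<w$. Both $a'$ and $a''$ have a zero coordinate. Therefore $x':=x_z+\pi(a')$ satisfies
$$\nu(x_i-x_z)=\nu(x_i-x')+\nu(x'-x_z),\qquad\nu(x_i-x')\le\|x_i-x'\|\le w.$$
In particular $x'\in\Lambda_{m-1}\cap\Omega_{m-1}$, so $x'$ is the position of a point $z'\in G_j$. By (6), $h_{z'}\le h_z+(1-t_j)\nu(x'-x_z)$. Hence $z'$ is also a minimizer, which proves the claim.

Using $z'$ in the definition of $h_i$, we obtain

$$h_i\le u_j(x_i)+(t_j-t_i)w.\tag{7}$$

*Step 4: the relaxed set.* Let $t\in(t_i,t_{i-1}]$, so that $t\le t_j$. Let $z\in G$ and $s=\nu(x_i-x_z)$. If $s\le w$, then (6) gives
$$\varphi_t(y_i-z)=\varphi_{t_i}(y_i-z)+(t-t_i)s\le(t-t_i)w.$$
If $s>w$, then (3), (5) and (7) give
$$\varphi_t(y_i-z)\le(t_j-t_i)w-(t_j-t)s\le(t-t_i)w.$$
Thus $y_i\in R^t_\eta(G)$. □

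**Theorem 3.** Let $\delta:(0,1]\to(0,\infty)$ be nondecreasing, and let $I=\int_0^1\delta(\varepsilon)\,\varepsilon^{-k-1}\,d\varepsilon$.

(i) If $I<\infty$, then for every compact $F$ condition (C$\delta$) holds for almost all $t\in[0,\frac12]$.

(ii) If $I=\infty$, there is a countable compact set $F$ for which (C$\delta$) fails for every $t\in[0,\frac12]$. More precisely, for every such $t$ and every $j\in\mathbb N$ there is $\varepsilon\le1/j$ with $M^t(F,\delta(\varepsilon)/j)\ge j\varepsilon$.

(iii) Let $\delta(\varepsilon)=\varepsilon^\gamma$ with $\gamma>k$. For every compact $F$, the set of $t$ for which (C$\delta$) fails has Hausdorff dimension at most $(k-1)/(\gamma-1)$. Equality holds for a suitable $F$.

**Proof.** (i) By monotonicity, if (C$\delta$) fails at $t$, then $t$ lies in infinitely many of the sets
$$T_m=\{t:M^t(F,\delta(2^{-m}))>2^{-m-1}\}.$$
By Lemma 5.2, $T_m$ has measure $O(2^{mk}\delta(2^{-m}))$. These bounds are summable if $I<\infty$, and the Borel–Cantelli lemma applies.

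(ii) We first describe how sets from Lemma 6.1 are combined. For $j\ge1$ let $G^{(j)}$ be such a set with $q=2j+7$, so that $G^{(j)}$ lies within $4^{-j}/16$ of the origin. With $e=(1,-1,0,\dots,0)^T$ put
$$F=\{0\}\cup\bigcup_{j\ge1}\big(4^{-j}e+G^{(j)}\big).$$
This set is countable and compact.

Let $y$ belong to the $j$-th block, and let $z$ belong to a later block or be $0$. Then $y-z$ differs by at most $4^{-j}/8$ from $se$ for some $s\ge\frac344^{-j}$. Since $\varphi_t(\pm se)\le-s/2$, we get $\varphi_t(\pm(y-z))<0$. Also $\|y-z\|\ge\frac584^{-j}$. Thus different blocks do not dominate each other, and the conclusions of Lemma 6.1 hold for the translated points with $F$ in place of $G^{(j)}$. By Lemma 2.1, for each block and each $t\in(t_i,t_{i-1}]$ with $t\ge0$,

$$M^t\big(F,\,2^{1-m(i)}(t-t_i)\big)\ge2^{-m(i)-1}.\tag{8}$$

For the $j$-th block we now choose $m_0=q$ and
$$\eta_m=\frac1j\,\delta\Big(\frac{2^{-m-1}}j\Big),\qquad\ell_m=\min\{\tfrac12,\,2^{m-1}\eta_m\},\qquad t_i=t_{i-1}-\ell_{m(i)}.$$
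Since $I=\infty$ and $\delta$ is monotone, $\sum_m2^{mk}\eta_m=\infty$. By (4), $\sum_m\#X_m\,\ell_m=\infty$. Hence there is a first index $N$ with $t_N<0$, and $t_N\ge-\frac12$.

The intervals $(t_i,t_{i-1}]$, $i\le N$, cover $[0,\frac12]$. For $t$ in the $i$-th interval, (8) gives $M^t(F,\eta_{m(i)})\ge2^{-m(i)-1}$. This is the assertion with $\varepsilon=2^{-m(i)-1}/j$.

(iii) By Lemma 5.2, $T_m$ is covered by $O(2^{m(k-1)})$ intervals of length $O(2^{-m(\gamma-1)})$. This gives the upper bound.

For the lower bound we use the mass transference principle [3] in the following form. Let $0<s<1$, and consider a sequence of intervals with centers $c_i\in[0,\frac12]$ and radii $r_i\to0$. Suppose that almost every point of $[0,\frac12]$ lies in infinitely many of the intervals with centers $c_i$ and radii $r_i^s$. Then the set of points that lie in infinitely many of the original intervals has dimension at least $s$.

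We combine blocks as in (ii), but use a single level $m=m_j=m_0+1$ in the $j$-th block. Put $N=\#X_m$ and $t_i=\frac12-\frac i{2N}$. Let $\varepsilon_j=2^{-m-2}$ and $\sigma_j=2^{m-1}\varepsilon_j^\gamma$. By (4), $N=O(2^{m(k-1)})$ and $\gamma>k$, we can choose $m_j$ so large that
$$N\ge2^{m(k-1-1/j)},\qquad\sigma_j\le\frac1{2N}.$$
By (8), $M^t(F,\varepsilon_j^\gamma)>\varepsilon_j$ on each of the intervals $(t_i,t_i+\sigma_j)$, $1\le i\le N$.

Let $0<s<(k-1)/(\gamma-1)$. For all large $j$ we have $(\sigma_j/2)^s\ge1/N$, so the enlarged intervals of the $j$-th block cover $[0,\frac12]$. Hence (C$\delta$) fails on a set of dimension at least $s$. □

For example, for every $a>1$, every true problem and almost every $t$, the error in (2) is
$$O\big((\beta\log^a(1/\beta))^{1/k}\big).$$
For $a=1$ there is a problem for which this bound fails at every $t$.

The result can also be stated for the usual ordering.

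**Corollary 6.2.** Let $I<\infty$ and let $F_0$ be compact. For Lebesgue-almost every matrix $A\in\mathbb R^{k\times k}$, the image set $AF_0$ of the problem $\min_{x\in\Gamma_0}Af_0(x)$ satisfies (C$\delta$) with $t=0$.

**Proof.** Let $A_tu=(1-t)u+t\bar u\mathbf 1$. Then $\varphi_t(u)=\varphi_0(A_tu)$ and $\|A_tu\|\le\|u\|$. Hence $M^0(A_tF,\eta)\le M^t(F,\eta)$ for every compact $F$.

Let $\mathcal B$ be the set of all $A$ with $M^0(AF_0,\delta(2^{-m}))>2^{-m-1}$ for infinitely many $m$. It contains all matrices for which (C$\delta$) fails. It is a Borel set, because $A\mapsto M^0(AF_0,\eta)$ is upper semicontinuous by the compactness of $F_0$.

For each $A$, the proof of Theorem 3(i), applied to $AF_0$, shows that $A_tA\notin\mathcal B$ for almost all $t$. By Fubini's theorem, $A_t^{-1}\mathcal B$ is a null set for some $t\in[0,\frac12]$. Hence $\mathcal B$ is a null set. □

## 7 Linear Problems

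The sets constructed in Section 6 are not convex. However, convexity does not improve the exponent in Theorem 2. Note that every polytope is the image set of a linear multiobjective program.

**Theorem 4.** There are constants $c,L>0$, depending only on $k$, with the following property. For every sufficiently small $\beta>0$ there are polytopes $F^0,\dots,F^4$ in a cube of side $L$, at mutual distance at most $\beta$, such that for every $t\in[0,\frac12]$
$$\max_{a,b}d_H(E^t(F^a),E^t(F^b))\ge c\beta^{1/k},\qquad\max_{a,b}d_H(W^t(F^a),W^t(F^b))\ge c\beta^{1/k}.$$

**Proof.** All constants depend only on $k$. Let $g^*=\pi(e_1)/(k-1)$, where $e_1$ is the first unit vector. Define
$$B=\Big\{\big(0,b_2,\dots,b_{k-1},-\textstyle\sum_jb_j\big):0\le b_j\le\frac1{4k}\Big\},\qquad Y=\{\lambda g^*+b:\tfrac14\le\lambda\le\tfrac54,\ b\in B\},$$
with $B=\{0\}$ for $k=2$. For $g=\lambda g^*+b\in Y$ we have $\max_jg_j=g_1=\lambda/k$. For $d\in\Pi$, the vector $d+\nu(d)\mathbf 1$ is nonnegative with coordinate sum $k\nu(d)$. Consequently

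$$\langle g,d\rangle\le\lambda\nu(d)\quad\forall d\in\Pi,\qquad\langle g,g^*\rangle=\lambda\nu(g^*).\tag{9}$$

Let $K$ be a large integer and $N=K^{k-1}$. Enumerate the $K^{k-2}$ points of $B$ with $b_j\in\{0,\dots,K-1\}/(4kK)$ as $b^0,b^1,\dots$. For $0\le i<N$ and $0\le a\le4$ put
$$\lambda_{i,a}=\frac14+\frac{i+a/4}N,\qquad g_{i,a}=\lambda_{i,a}\,g^*+b^{\,i\bmod K^{k-2}},\qquad Z_a=\{g_{i,a}:0\le i<N\}.$$

The sets $Z_a\subset Y$ are translates of each other. Their minimal Euclidean separation $s$ is of order $1/K$, and each of them is $O(1/K)$-dense in $Y$. Moreover,
$$|g_{i,a+1}-g_{i,a}|=\frac{|g^*|}{4N}\le\frac s4.$$
This is an equality for $k=2$, and it holds for $k\ge3$ if $K$ is large.

Define
$$h_a(x)=\max_{g\in Z_a}\big(\langle g,x\rangle-\tfrac12|g|^2\big)=\tfrac12|x|^2-\tfrac12\min_{g\in Z_a}|x-g|^2,$$
$$F^a=\{x+h\mathbf 1:\ x\in Y,\ h_a(x)\le h\le\max_{x'\in Y}|x'|^2\}.$$
These sets are polytopes in a cube that does not depend on $K$. The second formula for $h_a$ shows that $|h_a-h_b|=O(K^{-1}N^{-1})$ on $Y$. Hence $d_H(F^a,F^b)\le CK^{-k}$. We choose the smallest $K$ with $CK^{-k}\le\beta$.

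Given $t$, take $i$ and $a\le3$ with $\lambda_{i,a}\le1-t\le\lambda_{i,a+1}$. We can make either one of the two inequalities strict. Put $g=g_{i,a}$, $g'=g_{i,a+1}$ and $y=g+\frac12|g|^2\mathbf 1\in F^a$.

Firstly, let $z=x+h\mathbf 1\in F^a$. Then $h\ge\frac12|g|^2+\langle g,x-g\rangle$, so (3) and (9) give
$$\varphi_t(y-z)\le\big(\lambda_{i,a}-(1-t)\big)\,\nu(g-x).$$
Thus $y\in W^t(F^a)$, and $y\in E^t(F^a)$ if $\lambda_{i,a}<1-t$.

Secondly, let $z=x+h\mathbf 1\in F^{a+1}$ with $|x-g|<s/4$. Then $|x-g'|<s/2$, so $h_{a+1}$ is affine near $x$ with gradient $g'$. Since $1-t\ge\frac12$ and $K$ is large, $x'=x-\sigma g^*$ belongs to $Y$ for small $\sigma>0$. For $z'=x'+h_{a+1}(x')\mathbf 1$, formulas (3) and (9) give
$$\varphi_t(z-z')\ge\sigma\,\nu(g^*)\big(\lambda_{i,a+1}-(1-t)\big).$$
Thus $z\notin E^t(F^{a+1})$, and $z\notin W^t(F^{a+1})$ if $1-t<\lambda_{i,a+1}$.

All remaining points of $F^{a+1}$ have distance at least $s/(4\sqrt k)\ge c\beta^{1/k}$ from $y$. Making the left inequality strict proves the assertion for $E^t$. Making the right one strict proves it for $W^t$. □

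The observation $F_n=F^0$ is compatible with each of the five polytopes as the true image set. Consider any rule that selects $t$ and an estimate of $E^t(F_0)$ from this observation, possibly at random. For one of the five problems, its error is at least $\frac c2\beta^{1/k}$ with probability at least $\frac15$. Hence, for fixed $\tau$, the order $\beta^{1/k}$ in Theorem 2 cannot be improved under (CF) alone.
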